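# Monotone and Order Optimal Simple Regret Requires Adaptivity in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider maximizing an unknown function in a reproducing kernel Hilbert space (RKHS) on $[0,1]^d$ from noisy evaluations. The optimal order of simple regret is known to be attainable with queries that are all fixed in advance. We ask whether such an algorithm can also be *monotone*, so that further queries never increase its regret on any objective in the RKHS. For the Squared Exponential kernel ($\nu=\infty$) and for Matérn kernels with $\nu>2$, it cannot. If $\mathcal O(n^b)$ of the first $n$ queries may depart from a fixed schedule, the best regret exponent of a monotone algorithm is exactly

$$\min\Big\{\frac{\nu}{2\nu+d},\ \max\Big\{\frac{2}{d+4},\ \frac b2\Big\}\Big\}.$$

Thus a monotone algorithm with a fixed design gains nothing in the exponent from smoothness beyond $\nu=2$. About $n/\gamma_n$ adaptive queries, where $\gamma_n$ is the maximal information gain, are necessary and sufficient to restore the optimal order. For order optimal algorithms with Matérn kernels, monotonicity already fails on objectives of polylogarithmic norm.

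## 1 Introduction

In many applications of sequential optimization, the budget is not known at the outset. A search is run for a while, its recommendation is inspected, and the search may then be extended. The user expects that the extension will not make the recommendation worse, at least on average. A regret bound does not promise this, since the regret on a given objective can rise sharply while staying below a decreasing bound.

We study this issue for Gaussian process (GP) bandits. An algorithm observes noisy values of an objective $f$ in the RKHS of a known kernel. After $n$ queries it recommends a point $\hat x_n$, with simple regret $\max f-f(\hat x_n)$. Vakili et al. (2021a) showed that Maximum Variance Reduction (MVR) has simple regret $\tilde{\mathcal O}(\sqrt{\gamma_n/n})$. This is optimal up to logarithmic factors for the Matérn and Squared Exponential (SE) kernels. The queries of MVR do not depend on the observations, so adaptive exploration has no polynomial advantage in this problem.

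The last step of their Appendix F uses, without proof, a third property: that the expected regret of MVR decreases with $n$. Their conclusion does not need this property, because one can argue with the upper bound instead. It does raise a question. *Can any algorithm be non-adaptive, order optimal and monotone at once?*

### 1.1 Main Results

We first observe that MVR is not monotone on any ball of the RKHS (Proposition 1).

Our main result shows that no other fixed design or recommendation rule can repair this for smooth kernels (Theorem 1). Suppose that $\mathcal O(n^b)$ of the first $n$ queries depart from a fixed schedule, and that the regret is $\mathcal O(n^{-\alpha})$ with $\alpha>\max\{2/(d+4),b/2\}$. Then there are objectives in the RKHS, and arbitrarily late times $m<n$, at which the expected regret at time $n$ exceeds that at time $m$ by a factor polynomial in $n$. If the rate holds on every ball of the RKHS, this happens infinitely often for a generic continuous objective.

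For Matérn kernels and order optimal algorithms, unbounded increases already occur on objectives of polylogarithmic norm (Theorem 2). Some growth of the norm is necessary: an algorithm that is told a norm bound can keep its expected regret monotone on that one ball (Theorem 4).

We match Theorem 1 with algorithms that use no norm bound and are monotone for every continuous objective (Theorem 3). This gives the exact exponent for every amount of adaptivity (Corollary 1). For the SE kernel, a monotone algorithm can have regret $\tilde{\mathcal O}(n^{-1/2})$, but with a fixed design the best exponent is $2/(d+4)$.

### 1.2 Literature Review

The analysis of GP bandits through $\gamma_n$ goes back to Srinivas et al. (2010). Lower bounds were proved by Scarlett et al. (2017), and recently for general kernels by Ma and Scarlett (2026). Iwazaki and Takeno (2025) sharpened the guarantees for MVR, including their dependence on the noise level and the norm. Limited adaptivity has been studied for cumulative regret (Li and Scarlett, 2022; Ma et al., 2026). For simple regret, adaptivity is known to help on classes with small near-optimal sets (Wang et al., 2018). These works bound the size of the regret and do not constrain the shape of the regret curve.

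Monotone learning curves have been studied in supervised learning, following a question of Devroye et al. (1996). Loog et al. (2019) showed that empirical risk minimization can fail to be monotone, and Pestov (2022) constructed a monotone consistent classifier. Viering et al. (2020) and Mhammedi (2021) obtained monotonicity with high probability. The closest work is Bousquet et al. (2022), who make any classification rule monotone in expectation at an additive cost of $\mathcal O(\sqrt{\log n/n})$. Our algorithms borrow from this line of work the staged comparison of an incumbent with a challenger, and the use of a randomized output to pay for later mistakes. In the results of Mhammedi and of Bousquet et al., monotonicity is nearly free. To our knowledge, neither its polynomial cost here nor its connection with adaptivity has been shown before.

Our lower bound hides a rough perturbation near a smooth function. This idea also underlies the impossibility of adaptive confidence intervals (Low, 1997). The additional difficulty here is that the perturbation must harm a later recommendation while sparing an earlier one, and the algorithm decides when and how quickly its recommendations concentrate.

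### 1.3 Organization

§2 gives the setting. The lower bounds are in §3 and the matching algorithms in §4. §5 discusses what remains open. Proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

Let $\mathcal X=[0,1]^d$, and let $C(\mathcal X)$ carry the supremum norm. For $f\in C(\mathcal X)$, the observations are $y_n=f(x_n)+\epsilon_n$, with i.i.d. noise. An algorithm has a random seed $\omega$, independent of the noise. The query $x_n$ is a measurable function of $(\omega,y_1,\dots,y_{n-1})$, and the recommendation $\hat x_n$ is a measurable function of $(\omega,y_1,\dots,y_n)$. Write

$$r_n=\max f-f(\hat x_n),\qquad \bar r_n(f)=\mathbb E_f[r_n],\qquad \mathcal R_n(B)=\sup_{\|f\|_{H_k}\le B}\bar r_n(f).$$

The notation $\tilde{\mathcal O}$ hides powers of $\log n$.

### 2.1 Kernels and RKHSs

The kernel $k$ is Matérn-$\nu$ or SE, with $k(x,x)=1$ and lengthscale $l$. Its RKHS is $H_k$. We treat SE as $\nu=\infty$ and put

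$$\alpha_\nu=\frac{\nu}{2\nu+d},\qquad \alpha_\infty=\frac12 .$$

We use the following standard facts (Kanagawa et al., 2018; Steinwart and Christmann, 2008, Chapter 4). We have $\|f\|_\infty\le\|f\|_{H_k}$. The Matérn RKHS is the Sobolev space of order $\nu+d/2$, with an equivalent norm. The SE RKHS contains $e^{-|x|^2/2l^2}p(x)$ for every polynomial $p$.

In both cases, therefore, $H_k$ contains a linear space $\mathcal P$ of smooth functions that is dense in $C^2(\mathcal X)$, and hence in $C(\mathcal X)$. In the Matérn case, Sobolev scaling gives

$$\|\psi((\cdot-\theta)/s)\|_{H_k}\le C_\psi s^{-\nu}\qquad(\psi\in C_c^\infty(\mathbb R^d),\ 0<s\le1).\tag{1}$$

### 2.2 Regularity Assumptions on Noise

**Assumption 1 (Gaussian noise).** $\epsilon_n\sim\mathcal N(0,R^2)$ with $R>0$.

**Assumption 2 (Sub-Gaussian noise).** $\mathbb E[e^{h\epsilon_n}]\le e^{h^2R^2/2}$ for all $h\in\mathbb R$.

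Under Assumption 1, every algorithm has $\mathcal R_n(1)=\Omega(n^{-\alpha_\nu})$ (Scarlett et al., 2017).

### 2.3 Maximum Variance Reduction

Fix $\lambda>0$. For queries $X_n$, let $Y_n$ be the vector of observations and $F_n$ the vector of values of $f$. Put

$$Z_n(x)=(k(X_n,X_n)+\lambda^2I)^{-1}k(x,X_n),\quad \mu_n(x)=Z_n^\top(x)Y_n,\quad \sigma_n^2(x)=1-Z_n^\top(x)k(x,X_n),$$

and $\gamma_n=\sup_{X_n}\frac12\log\det(I+\lambda^{-2}k(X_n,X_n))$. MVR queries a maximizer of $\sigma_{n-1}$ and recommends a maximizer of $\mu_n$, with ties broken by a fixed rule. Vakili et al. (2021a, Proposition 1 and Appendix E) prove that, on this design and for all $x$,

$$|f(x)-Z_n^\top(x)F_n|\le\|f\|_{H_k}\bar\sigma_n,\qquad \|Z_n(x)\|\le\frac{\bar\sigma_n}{\lambda},\qquad \bar\sigma_n^2:=\frac{2\gamma_n}{n\log(1+\lambda^{-2})}.\tag{2}$$

Up to logarithmic factors, $\gamma_n$ has order $n^{1-2\alpha_\nu}$ (Vakili et al., 2021b; Janz et al., 2026). Hence $\bar\sigma_n=\tilde{\mathcal O}(n^{-\alpha_\nu})$.

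### 2.4 Monotonicity and Adaptivity

**Definition 1.** An algorithm is *monotone in mean* on a class of objectives if $\bar r_n(f)$ is non-increasing in $n$ for each $f$ in the class. It is *monotone in distribution* if $\Pr_f[r_n>u]$ is non-increasing in $n$ for each such $f$ and each $u$.

The second property implies the first. MVR takes no norm bound as input, so the natural class is all of $H_k$.

**Definition 2.** Let $m<n$ and $K\ge1$. An algorithm has a *$K$-rebound in mean* at $(f,m,n)$ if $\bar r_n(f)>K\bar r_m(f)$. It has a *$K$-rebound in distribution* if $\Pr_f[r_n>u]>K\Pr_f[r_m\ge u]$ for some $u>0$.

**Definition 3.** Let $b\in[0,1]$. An algorithm is *$b$-adaptive* if there are a constant $C_a$ and a *schedule* $(\xi_i)_{i\ge1}$, depending only on the seed, such that

$$|\{i\le n:x_i\ne\xi_i\}|\le C_an^b$$

for all $n$, all seeds and all observation sequences. It is *non-adaptive* if this holds with $C_a=0$. The schedule is *fixed* if it does not depend on the seed.

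MVR is non-adaptive with a fixed schedule. Every algorithm is $1$-adaptive. Definition 3 places no restriction on the recommendations.

## 3 Lower Bounds for Monotone Algorithms

We start with a necessary condition that MVR violates.

**Proposition 1.** *Under Assumption 1, suppose that an algorithm is monotone in mean on $\{\|f\|_{H_k}\le B\}$ for some $B>0$. Then the law of $\hat x_n$ under $f=0$ is the same for all $n\ge1$. MVR is not monotone in mean on any such ball.*

The proof is in Appendix A. Randomizing the recommendation can meet this condition. The next obstruction applies to every recommendation rule.

### 3.1 Rebounds under Limited Adaptivity

**Theorem 1.** *Under Assumption 1, consider a $b$-adaptive algorithm with $\mathcal R_n(B)=\mathcal O(n^{-\alpha})$ for some $B>0$, where*

$$\alpha>\max\Big\{\frac2{d+4},\frac b2\Big\}.$$

*There is $\beta=\beta(\alpha,b,d)>0$ such that the following hold.*

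1. *For every $M$, there are $f\in H_k$ and $M\le m<n$ with an $n^\beta$-rebound in distribution at $(f,m,n)$.*
2. *If the regret bound holds for every $B$, then each $f$ in a dense $G_\delta$ subset of $C(\mathcal X)$ has such rebounds with $m$ arbitrarily large.*

*If the schedule is fixed, or if $\alpha>2/(d+2)$, both statements also hold for rebounds in mean.*

The thresholds can be understood as follows. Near a quadratic maximum, regret $\epsilon$ confines the recommendation to a ball of radius about $\sqrt\epsilon$. Lower the objective on this ball by somewhat more than $\epsilon$. Earlier recommendations mostly miss the resulting hole, and later ones fall into it.

To avoid the hole, the algorithm must detect it, which takes about $\epsilon^{-2}$ queries inside it. At a typical location, only about $n\epsilon^{d/2}+n^b$ queries are available. With $\epsilon=n^{-\alpha}$, this is too few precisely in the range of the theorem. The proof is in Appendices B and C.

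### 3.2 Rebounds at Polylogarithmic Norm

The objectives in Theorem 1 may have large RKHS norm. For Matérn kernels, we can instead place the hole on a peak that is itself barely detectable. The hole is then only slightly narrower than the peak, and its norm is small.

**Theorem 2.** *Under Assumption 1, let $2<\nu<\infty$ and $b<2\alpha_\nu$. Consider a $b$-adaptive algorithm with $\mathcal R_n(1)=\tilde{\mathcal O}(n^{-\alpha_\nu})$. There is a constant $A$ such that, for every $M$, the algorithm has a $(\log n)$-rebound in distribution at some $(f,m,n)$ with*

$$M\le m<n,\qquad \|f\|_{H_k}\le(\log n)^A .$$

*If the schedule is fixed, the same holds for rebounds in mean.*

The proof is in Appendix C.

**Remark 1.** By the regret bound of Vakili et al. (2021a), Theorem 1 applies to MVR for all $\nu>2$, including SE. Theorem 2 applies to it for $2<\nu<\infty$, including the Matérn-$5/2$ kernel.

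## 4 Monotone Algorithms and Simple Regret

### 4.1 A Staged Algorithm

The lower bounds suggest that a point should be evaluated directly before it is recommended. Direct evaluation alone does not give monotonicity, since a test sometimes accepts a worse point. We offset these errors by moving a small, known amount of probability in the opposite direction.

---

**Algorithm 1**

**Input:** finite sets $\mathcal D_1\subseteq\mathcal D_2\subseteq\cdots\subseteq\mathcal X$ and levels $\delta_j\le2^{-j}/|\mathcal D_j|$. Put $W_j=1-2^{-j}$ and fix $I_0\in\mathcal D_1$.

**For** stages $j=1,2,\dots$:

1. Select a challenger $z_j\in\mathcal D_j$ from fresh observations.
2. Test $z_j$ against $I_{j-1}$ at level $\delta_j$, using further fresh observations. The winner is $z_j$ if the test accepts, and $I_{j-1}$ otherwise.
3. With probability $W_{j-1}/W_j$, let $I_j$ be the winner. Otherwise draw $I_j$ uniformly from $\mathcal D_j$, and if the draw equals $z_j$, replace it by $I_{j-1}$ with probability $\kappa_j=2^jW_{j-1}|\mathcal D_j|\delta_j$.

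**Recommendation:** when exactly $j\ge0$ stages are complete, return $I_j$ with probability $W_j$. For each $i>j$, return a uniform point of $\mathcal D_i$ with probability $2^{-i}$.

---

Step 2 uses the classical sign test. A *duel* compares the averages of $S_j$ observations at each of the two points, with a fair coin for ties. The test runs $N_j=\lceil32\log(2^j|\mathcal D_j|)\rceil$ duels and accepts if $z_j$ wins at least $3N_j/4$ of them. Its level is

$$\delta_j=\Pr[\mathrm{Bin}(N_j,1/2)\ge3N_j/4]\le e^{-N_j/8}\le2^{-j}/|\mathcal D_j|.$$

Let $\nu_0=\min\{\nu,2\}$ and $\mathcal D_j=h_j\mathbb Z^d\cap\mathcal X$. We use two versions.

- **Verified MVR**, with parameter $b\in(0,1]$. Take $h_j=2^{-\lceil j/\nu_0\rceil}$ and $S_j=\lceil2^{bj}/N_j\rceil$. In step 1, run MVR afresh for $2^j$ queries and maximize its posterior mean over $\mathcal D_j$. Only the duels are adaptive.
- **Verified grid search.** Take $h_j=2^{-\lceil j/(2\nu_0)\rceil}$ and $S_j=2^j$. Query every point of $\mathcal D_j$ exactly $2N_jS_j$ times. The first half of the observations at each point selects the empirically best point $z_j$. The second half supplies the duels.

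### 4.2 Regret Analysis

**Theorem 3.** *For every i.i.d. noise law, both versions are monotone in distribution on $C(\mathcal X)$. Both have fixed schedules, and neither uses $B$ or $R$. Under Assumption 2, the following hold for every $B$.*

1. *Verified MVR is $b$-adaptive and*
$$\mathcal R_n(B)=\mathcal O\bigg(\sqrt{\frac{\gamma_n\log n}{n}}+\sqrt{\frac{\log n}{n^b}}\bigg).$$
2. *Verified grid search is non-adaptive and $\mathcal R_n(B)=\tilde{\mathcal O}\big(n^{-\min\{\alpha_\nu,\,2/(d+4)\}}\big)$.*

The proof is in Appendix D. The next result shows that, for rebounds in mean, the norm bound in Theorem 2 cannot be replaced by a constant independent of the algorithm.

**Theorem 4.** *Let $\nu<\infty$, let Assumption 1 hold, and let $B$ and $R$ be known. There is a non-adaptive algorithm that is monotone in mean on $\{\|f\|_{H_k}\le B\}$ and has $\mathcal R_n(B)=\mathcal O(\sqrt{\gamma_n\log n/n})$. All but $\mathcal O(\log n)$ of its first $n$ queries follow a fixed schedule.*

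The proof is in Appendix E.

### 4.3 Optimal Exponents with SE and Matérn Kernels

**Corollary 1.** *Under Assumption 1, let $\alpha^\star(b)$ be the supremum of all $\alpha$ for which some $b$-adaptive algorithm is monotone in distribution on $H_k$ and has $\mathcal R_n(1)=\mathcal O(n^{-\alpha})$. Then*

$$\alpha^\star(b)=\min\Big\{\alpha_\nu,\ \max\Big\{\frac2{d+4},\frac b2\Big\}\Big\}.$$

*The same formula holds for monotonicity in mean among algorithms with fixed schedules.*

Theorem 1 and the lower bound in §2.2 give "$\le$". The better of the two versions in Theorem 3 gives "$\ge$". Table 1 lists the consequences.

**Table 1.** Optimal regret exponents.

| Kernel | Fixed design | Monotone | Fixed design and monotone | Least $b$ with $\alpha^\star(b)=\alpha_\nu$ |
|---|---|---|---|---|
| Matérn, $\nu\le2$ | $\frac{\nu}{2\nu+d}$ | $\frac{\nu}{2\nu+d}$ | $\frac{\nu}{2\nu+d}$ | $0$ |
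| Matérn, $\nu>2$ | $\frac{\nu}{2\nu+d}$ | $\frac{\nu}{2\nu+d}$ | $\frac{2}{d+4}$ | $\frac{2\nu}{2\nu+d}$ |
| SE | $\frac12$ | $\frac12$ | $\frac{2}{d+4}$ | $1$ |

In the last two rows, the critical number $n^b$ of adaptive queries equals $n/\gamma_n$ up to logarithmic factors.

## 5 Discussion

A fixed design suffices to find a good point at the optimal rate. For smooth kernels, it does not suffice to guarantee that a new recommendation is as good as the previous one. Smoothness helps with the first task, but without a norm bound the second requires observations near the points being compared. This gives adaptive exploration a polynomial advantage that minimax simple regret alone does not show.

Two questions remain open. First, Corollary 1 determines exponents, and we have not determined the logarithmic factors. Second, for randomized schedules combined with the weaker requirement of monotonicity in mean, Theorem 1 excludes only $\alpha>\max\{2/(d+2),b/2\}$. This still rules out order optimality of non-adaptive algorithms for SE with $d\ge3$. We do not know whether $2/(d+4)$ is the correct threshold in that setting.

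## A Proof of Proposition 1

Assumption 1 holds throughout Appendices A–C. We use a standard change of measure.

**Lemma 1.** *Fix the seed. Suppose that $\sum_{i\le n}(g-f)^2(x_i)\le R^2V$ for every observation sequence. For every $[0,1]$-valued function $h$ of $y_1,\dots,y_n$ and every $\eta\in(0,1)$,*

$$|\mathbb E_gh-\mathbb E_fh|\le\tfrac12\sqrt V,\qquad \mathbb E_gh\le e^{V/(2\eta)}(\mathbb E_fh)^{1-\eta}.$$

*Proof.* Put $\Delta_i=(g-f)(x_i)/R$. Under $f$, the likelihood ratio is $\Lambda=\exp(\sum_i\Delta_i\epsilon_i/R-\frac12\sum_i\Delta_i^2)$. The Kullback–Leibler divergence is at most $V/2$, so Pinsker's inequality gives the first bound. The $\Delta_i$ are predictable, so $\exp(q\sum_i\Delta_i\epsilon_i/R-\frac{q^2}2\sum_i\Delta_i^2)$ has mean one. Hence $\mathbb E_f\Lambda^q\le e^{q(q-1)V/2}$ for $q\ge1$. Hölder's inequality with $q=1/\eta$ gives the second bound. ∎

In particular, the laws of $\hat x_n$ under $f$ and $g$ are mutually absolutely continuous. Their total variation distance is at most $\sqrt n\|f-g\|_\infty/(2R)$.

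Let $\pi_n$ be the law of $\hat x_n$ under $f=0$. For $g\in H_k$, as $t\to0$,

$$\bar r_n(tg)-\bar r_{n+1}(tg)=t\int g\,d(\pi_{n+1}-\pi_n)+\mathcal O(t^2).$$

By monotonicity, this is nonnegative for small $t$ of either sign. The integral therefore vanishes. Since $H_k$ is dense in $C(\mathcal X)$, we get $\pi_{n+1}=\pi_n$.

For MVR, $\mu_1=y_1k(\cdot,x_1)/(1+\lambda^2)$, and $k$ strictly decreases with distance. Thus $\hat x_1$ lies almost surely in the finite set $S$ consisting of $x_1$ and the vertices of $\mathcal X$. If MVR were monotone on a ball, we would have $\pi_n(S)=1$ for all $n$. By absolute continuity, $\hat x_n\in S$ almost surely under every objective.

Now take $f=k(\cdot,x_0)$ with $x_0\notin S$. By (2), $\mu_n\to f$ in probability on $S\cup\{x_0\}$. Hence $\mu_n(x_0)>\max_S\mu_n$ with probability tending to one, a contradiction. ∎

## B A General Construction of Rebounds

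Theorems 1 and 2 follow from one statement about peaks of height $G$ and width $w$, with time measured in units of $T$. Fix $\phi\in C_c^\infty(\mathbb R^d)$ with $0\le\phi\le1$, $\phi=1$ on $\{|x|\le1\}$ and $\phi=0$ on $\{|x|\ge2\}$.

**Proposition 2.** *Let $\max\{2/(d+4),b/2\}<\alpha\le1$. There is $\beta_0=\beta_0(\alpha,b,d)>0$ with the following property. Fix a $b$-adaptive algorithm, a constant $C_0\ge1$, and closed cubes $\Theta\subset\operatorname{int}\Theta^+$ and $\Theta^+\subset\operatorname{int}\mathcal X$. Let $L$ be sufficiently large in terms of these data and $R$.*

*Let $G,w\in(0,1]$ and $T\ge1$ satisfy $G^2\max\{Tw^d,T^b\}\le1$. Let $(f_\theta)_{\theta\in\Theta^+}$ be continuous functions, put $\ell_\theta=f_\theta(\theta)-f_\theta$, and assume:*

- *(H1) $C_0^{-1}G\min\{1,|x-\theta|^2/w^2\}\le\ell_\theta(x)\le C_0G\min\{1,|x-\theta|^2/w^2\}$.*
- *(H2) $|f_\theta(x)-f_{\theta'}(x)|\le C_0Gw^{-1}|\theta-\theta'|\,\mathbf 1\{|x-\theta|\le C_0w\}$ whenever $|\theta-\theta'|\le w$.*
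- *(H3) $\bar r_n(f_\theta)\le C_0G(n/T)^{-\alpha}$ whenever $L^{\alpha/2}\le n/T\le2L$.*

*Then there are*

$$\theta\in\Theta,\qquad TL^{\alpha/2}\le m<n\le2TL,\qquad 0<t\le GL^{-\beta_0},\qquad wL^{-\alpha/2}\le s\le w$$

*such that $g_\theta=f_\theta-t\phi((\cdot-\theta)/s)$ gives an $L^{\beta_0}$-rebound in distribution at $(g_\theta,m,n)$. If the schedule is fixed or $\alpha>2/(d+2)$, the same holds in mean, possibly with another $\theta$.*

*Proof.* Put $\chi=\min\{\alpha(d+4)/2-1,\ 2\alpha-b\}>0$. If $\alpha>2/(d+2)$, replace $\chi$ by $\min\{\chi,\alpha(d+2)/2-1\}$. Choose an integer $J$ so large that

$$\eta:=\frac{1-\alpha/2}{J}<\min\Big\{\frac{\alpha^2}8,\frac{\alpha\chi}{26}\Big\},$$

and set $\beta_0=\eta/(2J)$. Constants $C$ below do not depend on $L,G,w,T$.

Draw $\theta$ uniformly from $\Theta$, independently of the seed. Let $P$ be the joint law of $\theta$, the seed and the observations from $f_\theta$. Define

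$$p(n,\rho)=P[|\hat x_n-\theta|\le\rho],\qquad M_\theta(n,\rho)=|\{i\le n:|\xi_i-\theta|\le\rho\}|+C_an^b .$$

The variable $M_\theta(n,\rho)$ depends only on $(\theta,\omega)$. Whatever the observations, it bounds the number of the first $n$ queries within distance $\rho$ of $\theta$. Since $\theta$ is uniform and $G^2\max\{Tw^d,T^b\}\le1$,

$$G^2\,\mathbb EM_\theta(n,\rho)\le C\Big(\frac nT\Big(\frac\rho w\Big)^d+\Big(\frac nT\Big)^b\Big).\tag{3}$$

For $0\le i\le J$, let $n_i=\lceil TL^{1-i\eta}\rceil$ and $s_i=2^{i+1}C_0wL^{-\alpha/2}$. For large $L$, the times $n_i$ strictly decrease and all $s_i\le w$.

**Step 1: late recommendations are localized.** By (H1), $|\hat x_{n_0}-\theta|>s_0$ implies regret at least $4C_0GL^{-\alpha}$. By (H3) and Markov's inequality, $p(n_0,s_0)\ge3/4$.

**Step 2: early recommendations are not.** Let $u$ be independent and uniform on the ball of radius $\varrho=wL^{-3\alpha/8}$ about the origin. For large $L$, $\theta+u\in\Theta^+$. By (H2),

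$$\sum_{i\le n_J}(f_\theta-f_{\theta+u})^2(x_i)\le C_0^2G^2L^{-3\alpha/4}M_\theta(n_J,C_0w).$$

Since $n_J/T\le2L^{\alpha/2}$, (3) bounds the mean of the right side by $CL^{-\alpha/4}$. Lemma 1 and Jensen's inequality give

$$p(n_J,s_J)\le CL^{-\alpha/8}+\mathbb E_{\theta,u}\Pr\nolimits_{f_{\theta+u}}[|\hat x_{n_J}-\theta|\le s_J].$$

Substitute $\theta'=\theta+u$ in the last term and enlarge the range of $\theta'$ to $\Theta^+$. For fixed $\theta'$, the law of $\hat x_{n_J}$ does not depend on $u$, and the event confines $u$ to a ball of radius $s_J$. The term is therefore at most $(\operatorname{vol}\Theta^+/\operatorname{vol}\Theta)(s_J/\varrho)^d\le CL^{-\alpha/8}$. As $\eta<\alpha/8$, we obtain $p(n_J,s_J)<\frac12L^{-\eta}$.

**Step 3: choosing the two times.** Let $K=L^{\eta/J}$. By Steps 1 and 2, there is a least $i$ with $p(n_i,s_i)<\frac12K^{-i}$, and $1\le i\le J$. Set $m=n_i$, $n=n_{i-1}$, $s=s_{i-1}$ and $p_*=\frac12K^{-(i-1)}$. Then

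$$p(n,s)\ge p_*,\qquad p(m,2s)\le p_*/K,\qquad p_*/K\ge\tfrac12L^{-\eta}.\tag{4}$$

Put $\tau=L^{1-i\eta}\in[L^{\alpha/2},L]$. We have $m/T\ge\tau$, $n/T\le2\tau L^\eta$ and $s/w\le C\tau^{-\alpha/2}$. Choose

$$t=G\tau^{-\alpha}L^{3\eta},\qquad \delta=L^{-2\eta}.$$

Then $t\le GL^{3\eta-\alpha^2/2}\le GL^{-\beta_0}$, and $\delta=o(p_*/K)$ as $L\to\infty$.

**Step 4: the hole is hard to detect.** Let $V=t^2M_\theta(n,2s)/R^2$. Conditionally on $(\theta,\omega)$, Lemma 1 applies to $f_\theta$ and $g_\theta$ with this $V$, at both times $m$ and $n$. By (3),

$$\mathbb EV\le CL^{7\eta}\big(\tau^{1-2\alpha-\alpha d/2}+\tau^{b-2\alpha}\big)\le CL^{7\eta-\alpha\chi/2}\le\delta^3.\tag{5}$$

The event $\mathcal E=\{V\le\delta^2\}$ depends only on $(\theta,\omega)$ and has probability at least $1-\delta$.

Let $Q$ be the analogue of $P$ with observations from $g_\theta$. The first bound of Lemma 1 and (4) give

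$$Q[\mathcal E,\ |\hat x_n-\theta|\le s]\ge p_*-2\delta\ge p_*/2,\qquad Q[\mathcal E,\ |\hat x_m-\theta|\le2s]\le p_*/K+\delta.\tag{6}$$

Apply the second bound to $h=\ell_\theta(\hat x_m)/(C_0G)\in[0,1]$. With Jensen's inequality and (H3), it gives

$$\mathbb E_Q[\mathbf 1\{V\le1\}\,\ell_\theta(\hat x_m)]\le CG\tau^{-\alpha(1-\eta)}\le CG\tau^{-\alpha}L^\eta=Ct\delta.\tag{7}$$

**Step 5: comparing the regrets.** For large $L$, a point at distance $2s$ from $\theta$ lies in $\mathcal X$. Evaluating $g_\theta$ there gives

$$f_\theta(\theta)\ge\max g_\theta\ge f_\theta(\theta)-4C_0Gs^2/w^2\ge f_\theta(\theta)-t/4,$$

because $Gs^2/w^2\le CtL^{-3\eta}$. Therefore, for all $x$,

$$\tfrac34t\,\mathbf 1\{|x-\theta|\le s\}\le\max g_\theta-g_\theta(x)\le\ell_\theta(x)+t\,\mathbf 1\{|x-\theta|\le2s\}.\tag{8}$$

From now on, regrets refer to $g_\theta$. Combining (6)–(8), for large $L$,

$$\mathbb E_Q[\mathbf 1_{\mathcal E}r_n]\ge\tfrac38tp_*,\qquad \mathbb E_Q[\mathbf 1_{\mathcal E}r_m]\le2tp_*/K.\tag{9}$$

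*Rebound in distribution.* By (6) and (8), $Q[r_n>t/2]\ge p_*/2$. By (9) and Markov's inequality, $Q[r_m\ge t/2]\le\delta+4p_*/K\le5p_*/K$. Both probabilities are averages over $\theta$, so some $\theta$ gives a $(K/11)$-rebound in distribution.

*Rebound in mean for a fixed schedule.* Here $\mathcal E$ depends only on $\theta$. The quantities in (9) are then integrals of $\bar r_n(g_\theta)$ and $\bar r_m(g_\theta)$ over the same set of $\theta$. Some $\theta$ in this set gives a $(K/11)$-rebound in mean.

*Rebound in mean for $\alpha>2/(d+2)$.* The contribution of $C_an^b$ to $V$ is deterministic, and by (5) it is at most $1/2$. Markov's inequality for the remaining contribution gives $\Pr[V>1]\le CL^{7\eta}\tau^{1-2\alpha-\alpha d/2}$. Since $\ell_\theta\le C_0G$,

$$\mathbb E_Q[\mathbf 1\{V>1\}\,\ell_\theta(\hat x_m)]\le CtL^{4\eta}\tau^{1-\alpha(d+2)/2}\le CtL^{4\eta-\alpha\chi/2}\le t\delta .$$

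Together with (6)–(8) and $\Pr[\mathcal E^c]\le\delta$, this proves (9) without the indicators. Again some $\theta$ gives a $(K/11)$-rebound in mean.

Finally, $K/11\ge L^{\beta_0}$ for large $L$. ∎

## C Proof of Theorems 1 and 2

**Lemma 2.** *Every open ball of $C(\mathcal X)$ contains a family $(f_\theta)_{\theta\in\Theta^+}$ that is bounded in $H_k$ and satisfies (H1) and (H2) with $G=w=1$, for some $C_0$ and some cube $\Theta^+\subset\operatorname{int}\mathcal X$.*

*Proof.* Take a smooth $h_0$ in the ball and a small $\varepsilon>0$. Choose an interior point $\theta_0$ with $h_0(\theta_0)>\max h_0-\varepsilon$. Put $\phi_\rho=\phi((\cdot-\theta_0)/\rho)$ and

$$h=(1-\phi_\rho)h_0+\phi_\rho\cdot\big(\max h_0+\varepsilon-|\cdot-\theta_0|^2\big).$$

For small $\varepsilon$ and $\rho$, this function lies in the ball. It has a unique maximizer, which is interior and has a negative definite Hessian. These properties are open in $C^2(\mathcal X)$. We may therefore assume $h\in\mathcal P$, and we again call its maximizer $\theta_0$.

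Choose $\psi_1,\dots,\psi_d\in\mathcal P$ so close to the coordinate functions that the Jacobian $D\psi$ is invertible on $\mathcal X$. Define

$$c(\theta)=-(D\psi(\theta)^\top)^{-1}\nabla h(\theta),\qquad f_\theta=h+c(\theta)^\top\psi .$$

Then $c$ is smooth, $c(\theta_0)=0$ and $\nabla f_\theta(\theta)=0$.

For $\theta$ in a small cube $\Theta^+$ about $\theta_0$, the functions $f_\theta$ are bounded in $H_k$, lie in the given ball, and are $C^2$-close to $h$. They are thus uniformly strongly concave on a fixed convex neighborhood of $\Theta^+$. Outside that neighborhood they lie below $f_\theta(\theta)$ by a fixed margin. This and Taylor's theorem give (H1). Since $c$ is Lipschitz, (H2) holds for a large enough $C_0\ge\sqrt d$. ∎

**Proof of Theorem 1.** We may decrease $\alpha$ to $1$ if it is larger. Let $\beta=\beta_0/2$. Let $\mathcal U_M$ be the set of $f\in C(\mathcal X)$ with an $n^\beta$-rebound of the relevant type at some times $M\le m<n$.

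*The set $\mathcal U_M$ is open.* By Lemma 1, the law of $\hat x_n$ is continuous in $f$ in total variation. Moreover, the regret of any point changes by at most $2\|f-g\|_\infty$ when $f$ is replaced by $g$. Hence $\bar r_n(f)$ is continuous in $f$, $\Pr_f[r_n>u]$ is lower semicontinuous, and $\Pr_f[r_m\ge u]$ is upper semicontinuous. Both conditions in Definition 2 are therefore open.

*Part 1.* Take any family from Lemma 2 and multiply it by a positive constant so that its norms are at most $B$. With $G=w=T=1$ and a larger $C_0$, conditions (H1)–(H3) hold for every $L$. Proposition 2 gives an $L^{\beta_0}$-rebound with $L^{\alpha/2}\le m<n\le2L$. For large $L$ we have $m\ge M$ and $L^{\beta_0}\ge n^\beta$. Thus $\mathcal U_M$ is nonempty and open, so it meets the dense set $H_k$.

*Part 2.* Given an open ball of $C(\mathcal X)$, apply Lemma 2 to the concentric ball of half the radius. The regret bound holds for every $B$, so no rescaling is needed. The perturbation in Proposition 2 has supremum norm at most $L^{-\beta_0}$. For large $L$, the function $g_\theta$ therefore lies both in the given ball and in $\mathcal U_M$. So $\mathcal U_M$ is dense, and Baire's theorem shows that $\bigcap_M\mathcal U_M$ is a dense $G_\delta$ set. ∎

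**Proof of Theorem 2.** Write $\mathcal R_n(1)\le Cn^{-\alpha_\nu}(\log n)^{A_0}$ for $n\ge2$, with $A_0\ge0$. Since $\nu>2$ and $b<2\alpha_\nu$, we can choose $\alpha$ with

$$\max\{2/(d+4),b/2\}<\alpha<\alpha_\nu.$$

For large $T$, put $w=T^{-1/(2\nu+d)}$ and $G=w^\nu=T^{-\alpha_\nu}$. Then $G^2Tw^d=1$ and $G^2T^b\le1$.

Let $\psi(x)=c\,e^{-1/(1-|x|^2)}\mathbf 1\{|x|<1\}$, and take

$$f_\theta=G\psi((\cdot-\theta)/w),\qquad \Theta=[\tfrac13,\tfrac23]^d,\qquad \Theta^+=[\tfrac14,\tfrac34]^d.$$

By (1), a small constant $c>0$ ensures $\|f_\theta\|_{H_k}\le1$. The function $\psi$ is Lipschitz, and $\psi(0)-\psi(x)\asymp\min\{1,|x|^2\}$. Hence (H1) and (H2) hold with a constant independent of $T$.

Set $L=(\log T)^{A_1}$, where $A_1\alpha(\alpha_\nu-\alpha)/2\ge A_0$ and $A_1\beta_0\ge2$. For large $T$ and $L^{\alpha/2}\le n/T\le2L$,

$$\bar r_n(f_\theta)\le CG(n/T)^{-\alpha_\nu}(\log T)^{A_0}\le CG(n/T)^{-\alpha}.$$

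This is (H3). Proposition 2 gives a rebound by the factor $L^{\beta_0}\ge(\log T)^2\ge\log n$, with $m\ge T$. By (1),

$$\|g_\theta\|_{H_k}\le1+Cts^{-\nu}\le1+CL^{\alpha\nu/2}\le(\log n)^A$$

for $A=1+A_1\alpha\nu/2$ and large $T$. ∎

## D Proof of Theorem 3

**Monotonicity.** Let $\Pi_j$ be the law of the recommendation after $j$ stages, and let $U_j$ be the uniform law on $\mathcal D_j$. Let $q_j$ be the probability that the test accepts, given $(z_j,I_{j-1})$. For a bounded function $h$, put $D_h=h(z_j)-h(I_{j-1})$. Step 3 of the algorithm gives

$$W_j\,\mathbb E[h(I_j)\mid z_j,I_{j-1}]=W_{j-1}\big(h(I_{j-1})+q_jD_h\big)+2^{-j}\Big(U_j(h)-\frac{\kappa_jD_h}{|\mathcal D_j|}\Big).$$

Since $\Pi_j(h)=W_j\mathbb Eh(I_j)+\sum_{i>j}2^{-i}U_i(h)$, the definition of $\kappa_j$ yields

$$\Pi_j(h)-\Pi_{j-1}(h)=W_{j-1}\,\mathbb E[(q_j-\delta_j)D_h].\tag{10}$$

Put $\Delta=f(z_j)-f(I_{j-1})$. The difference of two independent, identically distributed noise averages is symmetric. Hence $z_j$ wins each duel with probability at least $1/2$ if $\Delta>0$, and at most $1/2$ if $\Delta<0$. The binomial tail increases with the success probability. So $q_j\ge\delta_j$ in the first case and $q_j\le\delta_j$ in the second.

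Take $h=\mathbf 1\{f\ge\max f-u\}$. Then $D_h$ is zero or has the sign of $\Delta$, so (10) is nonnegative. Stage lengths are deterministic, and the recommendation law changes only when a stage ends. This proves monotonicity in distribution.

**Regret.** We need a discretization bound that also covers maxima on the boundary.

**Lemma 3.** *If $1/h$ is a positive integer and $\mathcal D=h\mathbb Z^d\cap\mathcal X$, then*

$$\max f-\max_{\mathcal D}f\le C\|f\|_{H_k}h^{\nu_0}\sqrt{\log(e/h)}.$$

*Proof.* Let $x^*$ be a maximizer and $x^*+u$ a nearest grid point. Since $0$ and $1$ are grid coordinates, $|u_i|\le\min\{x_i^*,1-x_i^*\}$. Thus $x^*-u\in\mathcal X$. Let $\hat k$ be the spectral density of $k$. The reproducing property gives

$$f(x^*)-f(x^*+u)\le2f(x^*)-f(x^*+u)-f(x^*-u)\le\|f\|_{H_k}\Big(\int(2-2\cos v^\top u)^2\,\hat k(v)\,dv\Big)^{1/2}.$$

For both kernel families, $\hat k(v)\le C(1+|v|)^{-2\nu_0-d}$. Also $(2-2\cos v^\top u)^2\le C\min\{1,h^4|v|^4\}$. Splitting at $|v|=1/h$ bounds the integral by $Ch^{2\nu_0}\log(e/h)$. ∎

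If $\Delta\ge4R/\sqrt{S_j}$, Chebyshev's inequality shows that $z_j$ wins each duel with probability at least $7/8$. By Hoeffding's inequality, the test then rejects with probability at most $e^{-N_j/32}\le2^{-j}$. If $\Delta<4R/\sqrt{S_j}$, both possible winners have value at least $f(z_j)-4R/\sqrt{S_j}$.

After stage $j$, the winner is recommended with probability at least $W_{j-1}$, and no regret exceeds $2B$. The expected regret after stage $j$ is therefore at most

$$\mathbb E[\max f-f(z_j)]+4R/\sqrt{S_j}+6B\,2^{-j}.\tag{11}$$

In both versions, $\log|\mathcal D_j|=\mathcal O(j)$ and $N_j=\Theta(j)$.

*Verified MVR.* Let $x^\circ$ maximize $f$ on $\mathcal D_j$, and let $\mu$ be the posterior mean of stage $j$. Then

$$f(x^\circ)-f(z_j)\le(f-\mu)(x^\circ)+\max_{\mathcal D_j}(\mu-f).$$

By (2) and the sub-Gaussian maximal inequality, the right side has mean at most

$$\bar\sigma_{2^j}\Big(2B+\frac R\lambda\sqrt{2\log|\mathcal D_j|}\Big).$$

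Lemma 3 adds $\mathcal O(\sqrt j\,2^{-j})$. Thus (11) is $\mathcal O(\sqrt j\,\bar\sigma_{2^j}+\sqrt{j2^{-bj}})$.

Stage $j$ has $2^j$ scheduled queries and $2N_jS_j=\mathcal O(2^{bj})$ others. At time $n$, the last completed stage therefore satisfies $2^j=\Theta(n)$ and $2^j\le n$. So the algorithm is $b$-adaptive, and $\gamma_{2^j}\le\gamma_n$ gives part 1.

*Verified grid search.* The incumbent lies in $\mathcal D_j$ because the grids are nested, so all duels can use scheduled observations. The maximal inequality gives

$$\mathbb E\big[\max_{\mathcal D_j}f-f(z_j)\big]\le R\sqrt{2\log|\mathcal D_j|/(N_jS_j)}=\mathcal O(2^{-j/2}).$$

With Lemma 3, (11) is $\mathcal O(\sqrt j\,2^{-j/2})$. Stage $j$ has $\Theta(j\,2^{j(1+d/(2\nu_0))})$ queries. Hence $\mathcal R_n(B)=\tilde{\mathcal O}(n^{-\nu_0/(2\nu_0+d)})$, and $\nu_0/(2\nu_0+d)=\min\{\alpha_\nu,2/(d+4)\}$. ∎

## E Proof of Theorem 4

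We modify Verified MVR in three ways.

**The sets.** Add the first $2^j$ MVR points to $\mathcal D_j$. The sets remain nested and $\log|\mathcal D_j|=\mathcal O(j)$. Let $o_j=\max_{\mathcal D_j}f-\min_{\mathcal D_j}f$.

**The test.** In place of the duels, query the same $2^j$ MVR points again. Let $Y'$ be the observations and $F$ their mean. For a Matérn kernel, $c_1=\|1\|_{H_k}$ is finite. Write $Z=Z_{2^j}$ and $\bar\sigma=\bar\sigma_{2^j}$, and put

$$a_0=Z(z_j)-Z(I_{j-1}),\qquad a=a_0-(a_0^\top\mathbf 1)e_1,$$

where $e_1$ is the first coordinate vector. Applying (2) to the constant function gives $|a_0^\top\mathbf 1|\le2c_1\bar\sigma$. Hence, for $\|f\|_{H_k}\le B$ and $\Delta=f(z_j)-f(I_{j-1})$,

$$a^\top\mathbf 1=0,\qquad |a^\top F-\Delta|\le\rho:=2B(1+c_1)\bar\sigma,\qquad R\|a\|\le v:=2R(\lambda^{-1}+c_1)\bar\sigma .$$

Add independent centered Gaussian noise to $a^\top Y'$ so that its conditional variance is $v^2$. Accept if the result exceeds $\rho+\zeta v$, where $\zeta=C_1\sqrt j$ and $C_1$ is a large constant. With $\bar\Phi$ the standard normal tail, the acceptance probability and the level are

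$$q_j=\bar\Phi\Big(\zeta+\frac{\rho-a^\top F}v\Big),\qquad \delta_j=\bar\Phi\Big(\zeta+\frac\rho v\Big)\le e^{-\zeta^2/2}.$$

For large $C_1$, we have $\delta_j\le2^{-j-1}/|\mathcal D_j|$, so that $2\kappa_j\le1$.

**The update.** In each stage, also query two independent uniform points of $\mathcal D_j$ once each. In the "otherwise" branch of step 3, toss a fair coin. On heads, proceed as before with $2\kappa_j$ in place of $\kappa_j$. On tails, let $I_j$ be whichever of the two uniform points had the larger observation.

No query depends on an observation, and only two queries per stage are random.

**Monotonicity.** Let $D$ be the difference of the values of $f$ at the two uniform points. The mean value of the selected point exceeds $U_j(f)$ by

$$\Gamma_j=\mathbb E\Big[|D|\Big(\tfrac12-\bar\Phi\big(|D|/(\sqrt2R)\big)\Big)\Big]\ge c\,\mathbb ED^2\ge c\,o_j^2/|\mathcal D_j|^2 .$$

Here $c=c(B,R)>0$, because $|D|\le2B$. The computation leading to (10) now gives

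$$\Pi_j(f)-\Pi_{j-1}(f)=W_{j-1}\mathbb E[(q_j-\delta_j)\Delta]+2^{-j-1}\Gamma_j .$$

The difference $q_j-\delta_j$ has the sign of $a^\top F$. So $(q_j-\delta_j)\Delta$ can be negative only if $a^\top F$ and $\Delta$ have opposite signs. In that case $|a^\top F|\le\rho$, and the mean value theorem gives $|q_j-\delta_j|\le e^{-\zeta^2/2}|a^\top F|/v$.

Since $a^\top\mathbf 1=0$, we have $|a^\top F|\le\|a\|\,2^{j/2}o_j$. Also $|\Delta|\le o_j$. Therefore

$$\Pi_j(f)-\Pi_{j-1}(f)\ge o_j^2\Big(\frac{c\,2^{-j-1}}{|\mathcal D_j|^2}-\frac{2^{j/2}e^{-C_1^2j/2}}{R}\Big).$$

For large $C_1$, this is nonnegative for all $j\ge1$.

**Regret.** If $\Delta\ge2\rho+2\zeta v$, the test rejects with probability at most $e^{-\zeta^2/2}\le2^{-j}$. So (11) holds with $2\rho+2\zeta v=\mathcal O(\sqrt j\,\bar\sigma)$ in place of $4R/\sqrt{S_j}$. The challenger is bounded as in Appendix D, and stage $j$ has $\Theta(2^j)$ queries. This gives $\mathcal R_n(B)=\mathcal O(\sqrt{\gamma_n\log n/n})$. ∎
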